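# Multivariate Regression Splines under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a regression function of $M$ variables that is a specified sum of $p$-smooth functions of at most $d$ variables each. Apart from a factor $n^{o(1)}$, the $d$-dimensional rate $n^{-p/(2p+d)}$ is shown to govern pointwise inference, uniform estimation and sequential optimization, with no condition on the distribution of the covariates or on the design region. For every covariate distribution there is an honest simultaneous confidence band whose root mean square width is of this order. On every region there is a design having this uniform error and a sequential rule having this average regret. The factor $n^{o(1)}$ cannot be replaced by a power of $\log n$, even for additive functions of three variables. The results rest on a theorem about sparse vectors: for fixed $k$, every finite set of $k$-sparse vectors in $\mathbb R^D$ has a subset of size $D^{1+o(1)}$ that represents all of them with coefficients of $\ell_1$ norm $D^{o(1)}$.

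*AMS 2020 subject classifications.* Primary 62G08; secondary 62G15, 62K05, 62L05, 41A15.

*Key words and phrases.* Interactions, polynomial splines, dimensionality reduction, confidence bands, continuum-armed bandits, spanners.

## 1. Introduction

Let $Y$ be a response, let $\mathbf X=(X_1,\dots,X_M)$ range over $[0,1]^M$, and suppose that $\mu(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$ has the form
$$\mu(\mathbf x)=\sum_{s\in\mathcal S}\mu_s(\mathbf x_s).\tag{1}$$
Here $\mathcal S$ is a collection of subsets of $\{1,\dots,M\}$, the largest of which has $d\ge1$ members, and $\mathbf x_s=(x_l)_{l\in s}$. The model is additive if $d=1$. An example with $M=3$ and $d=2$ is
$$\mu(\mathbf x)=\mu_{12}(x_1,x_2)+\mu_{13}(x_1,x_3)+\mu_{23}(x_2,x_3).\tag{2}$$

Stone (1991, 1994) showed that, if the components have smoothness $p$ and $\mathbf X$ has a density bounded away from zero and infinity, then least squares splines converge in $L_2$ at the rate $n^{-p/(2p+d)}$. In the 1991 report he conjectured that the pointwise and uniform rates are also determined by $d$ and not by $M$.

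The density condition excludes covariates that obey constraints or lie near a set of lower dimension. For the $L_2$ rate it is inessential, since truncated least squares attains that rate up to a logarithm under any distribution [Theorem 11.3 of Györfi et al. (2002)]. An $L_2$ bound, however, does not say where the estimate is accurate. To form a confidence interval at $\mathbf x$, or to discard $\mathbf x$ in a search for the maximum of $\mu$, we need a bound at $\mathbf x$ that holds for every $\mu$ in the model. In such a search, irregular designs arise even when the whole cube is available, because the observations must concentrate where $\mu$ is nearly maximal.

When $d<M$ and the design is arbitrary, there may be no observations near $\mathbf x$, and the components need not be identifiable. Information about $\mu(\mathbf x)$ must then be assembled from distant observations by cancellation. Let $b(\mathbf x)\in\mathbb R^D$ list the spline basis functions for (1) with $K$ intervals on each axis, so that $D$ is of order $K^d$. If
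$$b(\mathbf x)=\sum_i w_i\,b(\mathbf X_i),\tag{3}$$
then $\sum_iw_iY_i$ estimates $\mu(\mathbf x)$ with bias at most of order $K^{-p}\sum_i|w_i|$. The general theory of linear models gives weights with $\sum_i|w_i|$ of order $\sqrt D$, and for general regressors this is essentially the best possible [Lattimore, Szepesvári and Weisz (2020)]. The resulting rate is $n^{-(2p-d)/(4p)}$. When $p\le d/2$, as in (2) with Lipschitz components, it does not even give consistency.

The vector $b(\mathbf x)$ has one special property that no choice of design can remove: the number of its nonzero entries is bounded. The purpose of this paper is to show that this property alone reduces $\sqrt D$ to $D^{o(1)}$. Dimensionality reduction for local inference, uniform estimation and optimization is therefore a consequence of the model (1) by itself.

## 2. Statement of results

A vector is *$k$-sparse* if at most $k$ of its entries are nonzero. A vector is *$L$-represented* by $b_1,\dots,b_N$ if it equals $\sum_iw_ib_i$ with $\sum_i|w_i|\le L$.

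**THEOREM 1.** *Let $k\ge2$ and $\gamma=1/[(k+1)2^{k-1}]$. There is a number $C$, depending only on $k$, such that the following holds with*
$$\Gamma=\Gamma(D)=\exp\{C(\log 2D)^{1-\gamma}\}.$$
*Every finite set of $k$-sparse vectors in $\mathbb R^D$ has a subset of at most $D\Gamma$ members by which each vector in the set is $\Gamma$-represented.*

Nothing is assumed about the positions or the magnitudes of the nonzero entries.

Write $p=m+\beta$, where $m\ge0$ is an integer and $0<\beta\le1$. The following two conditions are in force in the remaining results.

**CONDITION 1.** The function $\mu$ belongs to the class $\mathcal F$ of functions of the form (1) such that, for each $s$, the partial derivatives of $\mu_s$ of orders $0,\dots,m$ are bounded by 1 and those of order $m$ satisfy a Hölder condition with exponent $\beta$ and constant 1.

**CONDITION 2.** The observations are $Y_i=\mu(\mathbf X_i)+\xi_i$, $1\le i\le n$. Given $\mathbf X_i$ and the earlier observations, the conditional expectation of $e^{u\xi_i}$ is at most $e^{u^2/2}$ for $u\in\mathbb R$.

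Take $k=\max\{2,\#(\mathcal S)(m+1)^d\}$, let $\gamma$ be as in Theorem 1, and set
$$\varepsilon_n=n^{-p/(2p+d)}\exp\{C(\log2n)^{1-\gamma}\}=n^{-p/(2p+d)+o(1)}.$$
In each of the next three theorems, $C$ is a sufficiently large number that depends only on $M$ and $p$.

**THEOREM 2.** *Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be a random sample, the $\mathbf X_i$ having an arbitrary distribution $P_{\mathbf X}$ on $[0,1]^M$. There are a linear estimate $\hat\mu$ and a function $\rho_n\ge0$ determined by $\mathbf X_1,\dots,\mathbf X_n$, neither of which uses knowledge of $P_{\mathbf X}$, such that, for every $\mu\in\mathcal F$,*
$$P\big(|\hat\mu(\mathbf x)-\mu(\mathbf x)|\le\rho_n(\mathbf x)\text{ for all }\mathbf x\in[0,1]^M\mid\mathbf X_1,\dots,\mathbf X_n\big)\ge1-1/n\tag{4}$$
*and*
$$E\big([\hat\mu(\mathbf x)-\mu(\mathbf x)]^2\mid\mathbf X_1,\dots,\mathbf X_n\big)\le\rho_n^2(\mathbf x),\qquad\mathbf x\in[0,1]^M.\tag{5}$$
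*Moreover,*
$$E\int\rho_n^2\,dP_{\mathbf X}\le\varepsilon_n^2.\tag{6}$$

**COROLLARY 1.** *For every $P_{\mathbf X}$ and for $P_{\mathbf X}$-almost every $\mathbf x$, the minimax mean squared error over $\mathcal F$ for estimating $\mu(\mathbf x)$ is at most $n^{-2p/(2p+d)+o(1)}$.*

Suppose next that the design points may be chosen, but only from a prescribed region.

**THEOREM 3.** *For every nonempty $\mathcal X\subset[0,1]^M$ there are points $\mathbf X_1,\dots,\mathbf X_n\in\mathcal X$ and a linear estimate $\hat\mu$ such that*
$$P\Big(\sup_{\mathcal X}|\hat\mu-\mu|>\varepsilon_n\sqrt{\log(e/\alpha)}\Big)\le\alpha,\qquad\mu\in\mathcal F,\quad0<\alpha<1.$$

A *sequential rule* chooses each $\mathbf X_i\in\mathcal X$ on the basis of the earlier observations. Its *regret* is $E\sum_{i=1}^n[\max_{\mathcal X}\mu-\mu(\mathbf X_i)]$.

**THEOREM 4.** *For every nonempty compact $\mathcal X\subset[0,1]^M$ there is a sequential rule whose regret is at most $n\varepsilon_n=n^{(p+d)/(2p+d)+o(1)}$ for all $\mu\in\mathcal F$.*

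The exponents in these results are already optimal for a single function of $d$ variables on the cube [see Stone (1980, 1982), Kleinberg (2004) and Liu, Wang and Singh (2021)]. The next result shows that a factor larger than every power of $\log n$ is also needed.

**THEOREM 5.** *Let $M=3$ and $\mathcal S=\{\{1\},\{2\},\{3\}\}$, and let the errors be independent and standard normal. There is a $c>0$, depending only on $p$, such that for all large $n$ some finite set $\mathcal X\subset[0,1]^3$ has the following properties, where $\delta_n=n^{-p/(2p+1)}\exp(c\sqrt{\log n})$.*

(a) *If $P_{\mathbf X}$ is uniform on $\mathcal X$, then for every estimate and every $\mathbf x\in\mathcal X$ there is a $\mu\in\mathcal F$ with $P(|\hat\mu(\mathbf x)-\mu(\mathbf x)|\ge\delta_n)\ge3/8$.*

(b) *For every sequential rule and every estimate, this inequality holds for some $\mathbf x\in\mathcal X$ and $\mu\in\mathcal F$.*

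(c) *Every sequential rule has regret at least $n\delta_n$ for some $\mu\in\mathcal F$.*

We have not closed the gap between $\sqrt{\log n}$ and $(\log n)^{1-\gamma}$, and the upper bounds are of asymptotic interest only. Unlike Stone, we assume that (1) holds. Our estimates also differ from ordinary least squares, so the results concern the rates in his conjecture and not his particular estimate.

Pointwise and uniform theory for least squares series estimates was developed by Huang (2003) and Belloni et al. (2015), and for additive kernel estimates by Mammen, Linton and Nielsen (1999). These papers impose conditions on the design density, or on a Gram matrix and a Lebesgue constant. Kpotufe (2011) obtained pointwise rates that depend on the local dimension of $P_{\mathbf X}$, which may equal $M$. Cho and Liu (2026) treat pointwise inference for ANOVA components in tensor product Sobolev spaces. The results of Bhattacharya, Fan and Mukherjee (2024) and Ferrere, Gamboa and Loubes (2026) allow $M$ to grow, but concern $L_2$ loss under bounded densities.

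The exponent in Theorem 4 was known on the cube when $d=M$ [Liu, Wang and Singh (2021)] and when $d=1$ [Cai and Pu (2022)]. To our knowledge it is new for general overlapping interactions such as (2), even on the cube.

Theorem 1 should be compared with two classical facts. Every finite subset of $\mathbb R^D$ is $O(\sqrt D)$-represented by $O(D)$ of its members [see Kiefer and Wolfowitz (1960) and Bhaskara, Mahabadi and Vakilian (2023)]. A finite set of $k$-sparse vectors is $k$-represented by $kD^k$ of its members, as is seen by treating each support separately. Theorem 1 nearly attains the better feature of each. For differences of two coordinate vectors, a stronger conclusion follows from the theory of graph spanners [Althöfer et al. (1993)], and Schild, Rao and Srivastava (2018) proved a related bound for the least squares projection. Those arguments use short cycles or the heat kernel of a graph. We know of no earlier result of this kind for $k\ge3$.

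## 3. Proofs

Several ideas used here come from other settings. Lemma 1 is in the spirit of the decompositions of graphs into small-set expanders of Arora, Barak and Steurer (2015). Lemma 3 uses the inclusion–exclusion of projections familiar from orthogonal designs [Tjur (1984)], together with a cancellation like that in the connected-kernel equations of many-body scattering [Weinberg (1964)]. Lemma 5 was suggested by the reweighting of rows of high leverage in Cohen et al. (2015). The final step in Theorem 1 uses barycentric spanners [Awerbuch and Kleinberg (2008)] and the sampling argument of Clarkson (1995). The estimate in Theorem 2 is of the type studied by Sacks and Ylvisaker (1978) and Donoho (1994), and the rule in Theorem 4 is the usual phased elimination.

The plan for Theorem 1 is as follows. The columns of a matrix with $k$-sparse rows lie in a sum of $k$ spaces, each of which is split by a partition of the rows. We refine these partitions so that random walks on their cells mix rapidly. We then show that, after some rows are given smaller weight, the orthogonal projection onto the sum is dominated entrywise by such walks.

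Through Lemma 6, let $b_x$, $x\in\Omega$, be $k$-sparse vectors in $\mathbb R^D$, where $N=\#(\Omega)\ge3$. Set
$$\lambda=\log N,\qquad Q=\lfloor\lambda^\gamma\rfloor\ge1,\qquad\kappa=2+\log(4+\log_2N).$$
The letters $A,B,R,T$ denote subsets of $\{1,\dots,k\}$, and $\{l\}$ is written as $l$ in subscripts. Until Theorem 1 is proved, $C$ denotes positive numbers that depend only on $k$.

Write $b_x=\sum_{l=1}^ka_l(x)e_{j_l(x)}$, where $e_1,\dots,e_D$ are the coordinate vectors. Let $\mathcal P_l^0$ be the partition of $\Omega$ according to the value of $j_l$. It has at most $D$ cells; let $N_l^0(x)$ be the size of the one containing $x$.

A family of partitions $\mathcal P_T$, $T\ne\emptyset$, of $\Omega$ is *admissible* if $\mathcal P_l$ refines $\mathcal P_l^0$ and $\mathcal P_B$ refines $\mathcal P_T$ whenever $B\subset T$. Let $[x]_T$ be the cell of $\mathcal P_T$ containing $x$ and let $N_T(x)$ be its size. Let $H$ denote Shannon entropy. If $U$ has distribution $\nu$ on $\Omega$, set
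$$I_T(\nu)=E\log N_T(U)-H(U\mid[U]_T).$$
This is the relative entropy of $\nu$ with respect to the uniform distribution, conditional on the cell. By the chain rule, $0\le I_B(\nu)\le I_T(\nu)$ for $B\subset T$.

**LEMMA 1.** *There is an admissible family such that*
$$\frac1N\sum_x\sum_l\log\frac{N_l^0(x)}{N_l(x)}\le\frac{2^k\lambda}{Q}\tag{7}$$
*and, for every $T\neq\emptyset$ and every distribution $\nu$ on $\Omega$,*
$$I_T(\nu)\le Q\sum_{l\in T}[I_l(\nu)+\kappa].\tag{8}$$

**PROOF.** With entropies of partitions computed under the uniform distribution, choose an admissible family that minimizes
$$\sum_lH(\mathcal P_l)-Q^{-1}\sum_{\#(T)\ge2}H(\mathcal P_T).$$
Compare it with the family in which $\mathcal P_l=\mathcal P_l^0$ and the other partitions have one cell. This gives $\sum_l[H(\mathcal P_l)-H(\mathcal P_l^0)]\le2^k\lambda/Q$, which is (7).

In proving (8) we can assume that $\#(T)\ge2$. Let $S$ be a nonempty subset of $\Omega$. For each nonempty $B\subset T$, split the cells of $\mathcal P_B$ according to membership in $S$. The new family is admissible, so minimality yields
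$$H(1_S\mid\mathcal P_T)\le Q\sum_{l\in T}H(1_S\mid\mathcal P_l).$$
Let $\nu_S$ be uniform on $S$ and set $\alpha=\#(S)/N$. Since $0\le-(1-u)\log(1-u)\le u$ on $[0,1]$,
$$\alpha I_B(\nu_S)\le H(1_S\mid\mathcal P_B)\le\alpha[I_B(\nu_S)+1].$$
Therefore
$$I_T(\nu_S)\le Q\sum_{l\in T}[I_l(\nu_S)+1].\tag{9}$$

For general $\nu$, binary expansion gives $\nu=\sum_{i\ge0}2^{-i}1_{S_i}$. Thus $U$ can be generated by choosing an index $\zeta$ with $P(\zeta=i)=2^{-i}\#(S_i)$ and then a uniform point of $S_\zeta$. Now $P(\zeta>i)\le N2^{-i}$, so $E\zeta\le3+\log_2N$. The geometric distribution has the largest entropy for a given mean, so
$$H(\zeta)\le1+\log(1+E\zeta)\le\kappa-1.$$
The difference $EI_B(\nu_{S_\zeta})-I_B(\nu)$ is the conditional mutual information of $U$ and $\zeta$ given $[U]_B$. It therefore lies in $[0,\kappa-1]$, and (8) follows by averaging (9). □

Fix this family. Let $E_B$ be the matrix that averages over the cells of $\mathcal P_B$; that is, $E_B(x,y)=1/N_B(x)$ for $y\in[x]_B$ and $E_B(x,y)=0$ otherwise. A *$T$-word* is a product $E_{B_1}\cdots E_{B_u}$, of any length, with $B_1\cup\dots\cup B_u=T$. The identity is the only $\emptyset$-word. All words are doubly stochastic. Set
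$$g(t)=2(2kQ)^k(2\lambda/t+\kappa).$$

**LEMMA 2.** *Let $T\ne\emptyset$ and let $G$ be a product of $t$ $T$-words. Then $G\le e^{g(t)}E_T$ entrywise.*

**PROOF.** Write $G=E_{B_1}\cdots E_{B_u}$. The indices fall into $t$ consecutive segments, over each of which the union of the $B_i$ is $T$. Suppose $G(x,y)>0$. Let $U_0=x$ and let $U_i$ be uniform on $[U_{i-1}]_{B_i}$. This chain stays in $[x]_T$. Condition it on $U_u=y$, let $\nu_i$ be the resulting distribution of $U_i$, and set
$$\alpha_i=I_{B_i}(\nu_{i-1}),\qquad\beta_i=I_{B_i}(\nu_i).$$

The relative entropy of the conditioned chain with respect to the original one is $-\log G(x,y)$. The cell $[U_i]_{B_i}$ is determined by $U_{i-1}$. Hence, with all quantities computed for the conditioned chain,
$$-\log G(x,y)=\sum_i\big[E\log N_{B_i}(U_i)-H(U_i\mid U_0,\dots,U_{i-1})\big]\ge\sum_i\beta_i.\tag{10}$$
If $B\supset B_i$, then $[U_i]_B=[U_{i-1}]_B$, so
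$$I_B(\nu_i)-I_B(\nu_{i-1})=H(\nu_{i-1})-H(\nu_i)=\beta_i-\alpha_i.\tag{11}$$
Since $\nu_0$ and $\nu_u$ are point masses, $\sum\alpha_i=\sum\beta_i$. Denote this sum by $\Sigma$. By (11), $H(\nu_i)\le\Sigma$ for every $i$; that is,
$$\Sigma\ge\log N_T(x)-I_T(\nu_i).\tag{12}$$

If $\Sigma\ge\lambda$, the result follows from (10). Otherwise choose a segment over which the sum $\sigma$ of $\alpha_i+\beta_i$ is at most $2\lambda/t$. For $i$ in this segment, let $R_i$ be the union of the sets $B_{i'}$ and let $\sigma_i\le\sigma$ be the sum of the numbers $\beta_{i'}$, both taken from the start of the segment through $i$. We claim that
$$I_{R_i}(\nu_i)\le(2kQ)^{\#(R_i)}(\sigma+\kappa)+\sigma_i.\tag{13}$$

We argue by induction, taking $R_{i-1}=\emptyset$ at the first index of the segment. If $R_i=R_{i-1}$, then (13) follows from (11). Otherwise set $h=(2kQ)^{\#(R_{i-1})}(\sigma+\kappa)$. For $l\in R_{i-1}$, the induction hypothesis gives $I_l(\nu_{i-1})\le h+\sigma$. For $l\in B_i$, we have $I_l(\nu_{i-1})\le\alpha_i\le\sigma$. Thus, by (8),
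$$I_{R_i}(\nu_{i-1})\le kQ(h+\sigma+\kappa)\le2kQh,$$
and (13) again follows from (11).

At the end of the segment $R_i=T$, so $I_T(\nu_i)\le g(t)$. Now apply (10) and (12). □

The next result concerns arbitrary subspaces $V_1,\dots,V_k$ of a Euclidean space. It requires no lower bound on the angles between them, which is why no condition on the design will be needed. Let $\Pi_T$ be the orthogonal projection onto $V_T=\sum_{l\in T}V_l$, with $\Pi_\emptyset=0$, and set
$$\Delta_T=\sum_{B\subset T}(-1)^{\#(T\setminus B)}\Pi_B,\qquad\text{so that}\qquad\Pi_T=\sum_{B\subset T}\Delta_B.$$
A *$T$-link* is a product $\Delta_B\Delta_R$ in which $B$ and $R$ are proper subsets of $T$ and $B\cup R=T$. Let $\|\cdot\|_F$ denote the Frobenius norm.

**LEMMA 3.** *Let $\#(T)\ge2$ and $t\ge1$, and set $Z=I-\sum_{B\subsetneq T}\Delta_B$. Then*
$$\Delta_T=\Delta_T^{2t}+\sum_{i=0}^{2t-2}Z^iW,\tag{14}$$
*where $W$ is a signed sum of at most $8^k$ $T$-links. Moreover,*
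$$\operatorname{tr}\Delta_T^{2t}\le8^{2kt}\max\|G_1\cdots G_t\|_F^2,\tag{15}$$
*the maximum being over $T$-links $G_1,\dots,G_t$.*

**PROOF.** For $A\subsetneq T$,
$$Z\Pi_A=-\sum_{B\subsetneq T,\ B\not\subset A}\ \sum_{R\subset A}\Delta_B\Delta_R.$$
If $T'\subsetneq T$, the terms of the double sum for which $B\cup R\subset T'$ add up to
$$(\Pi_{T'}-\Pi_{T'\cap A})\Pi_{T'\cap A}=0.$$
By Möbius inversion, the terms with $B\cup R=T'$ also add up to zero. Only the $T$-links remain:
$$Z\Pi_A=\sum_{B\subsetneq T}F_{BA},\qquad F_{BA}=-\sum_{R\subset A,\ B\cup R=T}\Delta_B\Delta_R.\tag{16}$$

The symmetric matrix $\Delta_T$ has range in $V_T$, and $Z=\Delta_T+(I-\Pi_T)$. Hence
$$\Delta_T-\Delta_T^{2t}=Z-Z^{2t}=\sum_{i=0}^{2t-2}Z^i\,Z(I-Z).$$
Since $I-Z=\Pi_T-\Delta_T=\sum_{A\subsetneq T}\pm\Pi_A$, (14) follows from (16).

Let $F$ be the block matrix $(F_{BA})$, indexed by the proper subsets of $T$. It leaves $\mathcal V=\bigoplus_{A\subsetneq T}V_A$ invariant, because $\Delta_B$ has range in $V_B$. Let $\pi:\mathcal V\to V_T$ add the components. This map is onto, and $\pi F=Z\pi=\Delta_T\pi$ on $\mathcal V$ by (16). Consequently the nonzero eigenvalues of $\Delta_T$ occur, with at least the same multiplicities, among the eigenvalues of $F$.

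The sum of the squared moduli of the eigenvalues of a matrix is at most its squared Frobenius norm, as is seen from its Schur triangular form. Thus $\operatorname{tr}\Delta_T^{2t}\le\|F^t\|_F^2$. Finally, $F^t$ is a sum of at most $2^{k(2t+1)}\le8^{kt}$ block matrices, each of which vanishes outside one block and equals plus or minus a product of $t$ links there. This proves (15). □

Given $\omega\in[0,1]^\Omega$, let $V_l(\omega)\subset\mathbb R^\Omega$ be spanned by the functions $\omega a_l1_S$, $S\in\mathcal P_l$. Define $V_T(\omega)$, $\Pi_T(\omega)$ and $\Delta_T(\omega)$ accordingly. For $B\subset T$, the matrices $\Pi_B(\omega)$ and $\Delta_B(\omega)$ are block diagonal with respect to $\mathcal P_T$.

Set $h_j=(k+1)2^{k-j}$, $t_1=1$ and $\Theta_1=4k^2$. For $2\le j\le k$, set
$$t_j=Q^{h_j},\qquad\Theta_j=4k\,2^k\,(3\cdot8^k\Theta_{j-1})^{4t_j}e^{2g(t_j)}.$$
Observe that $Q^{h_1}\le\lambda$. Hence, for $j\ge2$, we have $t_j\le\sqrt\lambda$ and $g(t_j)\le C\lambda Q^{k-h_j}$. Since $h_{j-1}=2h_j$, it follows by induction that $\log\Theta_j\le C\lambda Q^{k-h_j}$. In particular,
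$$\log\Theta_k\le C\lambda/Q\le2C\lambda^{1-\gamma}.\tag{17}$$

Define
$$\varphi_j(x;\omega)=\sum_{\#(T)=j}N_T(x)\,[\Delta_T(\omega)^{2t_j}](x,x),$$
all of whose terms are nonnegative. Call $\omega$ *$j$-balanced* if $\varphi_i(x;\omega)\le2\Theta_i$ for all $x$ and $1\le i\le j$. Every $\omega$ is 0-balanced.

Call a matrix *$(T,L)$-dominated* if its entries are bounded in absolute value by those of $L$ times a convex combination of $T$-words. The product of a $(B,L)$-dominated matrix and an $(R,L')$-dominated matrix is $(B\cup R,LL')$-dominated.

**LEMMA 4.** *Suppose $\omega$ is $j$-balanced. Then $\Delta_T(\omega)$ is $(T,3\Theta_j)$-dominated for $1\le\#(T)\le j$. If $j<k$, then*
$$\frac1N\sum_x\varphi_{j+1}(x;\omega)\le\frac{\Theta_{j+1}}{4k}.\tag{18}$$

**PROOF.** We prove the first assertion by induction on $j$. Since $\Theta_j$ increases with $j$, it suffices to treat $\#(T)=j$. The matrix $\Delta_T^{2t_j}$ is positive semidefinite and block diagonal, with diagonal entries at most $2\Theta_j/N_T(x)$. Its entries are therefore bounded in absolute value by those of $2\Theta_jE_T$.

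If $j=1$, then $\Delta_T=\Delta_T^2$ and we are done. If $j\ge2$, set $L=3\Theta_{j-1}$ and expand $Z^i$ in (14). By the induction hypothesis, $Z^iW$ is $(T,(2^kL)^i8^kL^2)$-dominated. The sum of these constants over $0\le i\le2t_j-2$ is at most $(8^kL)^{2t_j}\le\Theta_j$, as required.

The left side of (18) is a sum, over $\#(T)=j+1$, of weighted averages of the traces of the diagonal blocks of $\Delta_T^{2t_{j+1}}$. If $j=0$, each block is a projection of rank at most one, so the sum is at most $k=\Theta_1/(4k)$.

If $j\ge1$, set $t=t_{j+1}$ and $L=3\Theta_j$. Each $T$-link is $(T,L^2)$-dominated. By Lemma 2, the entries of a product of $t$ links are bounded in absolute value by those of $L^{2t}e^{g(t)}E_T$. Each block of such a product thus has Frobenius norm at most $L^{2t}e^{g(t)}$. Applying (15) on each cell of $\mathcal P_T$, we see that each trace is at most $(8^kL)^{4t}e^{2g(t)}$. There are at most $2^k$ sets $T$, so (18) holds. □

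**LEMMA 5.** *There is a $k$-balanced $\omega\in[0,1]^\Omega$ that equals 1 on at least half of $\Omega$.*

**PROOF.** We begin with an observation about widely separated weights. Suppose $\omega$ runs through a sequence of positive vectors and $\Omega'\subset\Omega$ is such that $\omega(y)/\omega(x)\to0$ for $x\in\Omega'$ and $y\notin\Omega'$. Then
$$\varphi_i(x;\omega)-\varphi_i(x;\omega1_{\Omega'})\to0,\qquad x\in\Omega',\quad1\le i\le k.\tag{19}$$

To see this, write $V_T(1)=V'\oplus V''$, where $V''$ consists of the members that vanish on $\Omega'$ and $V'$ is a fixed complement. Restriction to $\Omega'$ is injective on $V'$. Hence, in the Euclidean norm,
$$\|\omega v1_{\Omega\setminus\Omega'}\|=o(1)\,\|\omega v1_{\Omega'}\|\qquad\text{uniformly for }v\in V'.$$
Thus $V_T(\omega)=\omega V'+\omega V''$ is the image of the orthogonal sum $V_T(\omega1_{\Omega'})\oplus\omega V''$ under a linear map that differs from the identity by $o(1)$. Up to $o(1)$, therefore, $\Pi_T(\omega)$ is block diagonal with respect to $\Omega'$ and its complement, and its first block is that of $\Pi_T(\omega1_{\Omega'})$. This yields (19).

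Let $0<\eta<1$ and set $\eta_j=\eta^{2^{k-j}}$. Then $\eta_1<\dots<\eta_k$ and $\prod_{i>j}\eta_i=\eta_j/\eta$. Given $\omega_j\in[\eta_j,1]^\Omega$ for $1\le j\le k$, set $\omega=\omega_1\cdots\omega_k$. Replace each $\omega_j(x)$ by the point of $[\eta_j,1]$ closest to $\omega_j(x)+\Theta_j-\varphi_j(x;\omega)$. This map is continuous, since the dimensions of the spaces $V_T(\omega)$ are the same for all positive $\omega$. By Brouwer's theorem it has a fixed point, at which
$$\omega_j(x)<1\ \Rightarrow\ \varphi_j(x;\omega)\ge\Theta_j,\qquad\omega_j(x)>\eta_j\ \Rightarrow\ \varphi_j(x;\omega)\le\Theta_j.\tag{20}$$

Let $\eta\to0$ along a sequence such that the sets $\{x:\omega_j(x)<1\}$ do not change and every ratio $\omega(x)/\eta_j$ converges in $[0,\infty]$. Set $\Omega_0=\Omega$ and $\Omega_j=\{x:\omega(x)/\eta_j\to\infty\}$. Then (19) applies to each $\Omega_j$. In what follows, $\eta$ is a sufficiently small member of the sequence.

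If $x\in\Omega_j$ and $1\le i\le j$, then $\omega_i(x)\ge\omega(x)>\eta_j\ge\eta_i$. By (19) and (20), $\varphi_i(x;\omega1_{\Omega_j})\le2\Theta_i$. If $x\notin\Omega_j$, then $\varphi_i(x;\omega1_{\Omega_j})=0$. Thus $\omega1_{\Omega_j}$ is $j$-balanced.

Let $0\le j<k$, and consider the points $x$ such that $\omega_i(x)=1$ for $i\le j$ and $\omega_{j+1}(x)<1$. They belong to $\Omega_j$, since $\omega(x)\ge\eta_j/\eta$ when $j\ge1$. By (19) and (20), they satisfy $\varphi_{j+1}(x;\omega1_{\Omega_j})\ge\Theta_{j+1}/2$. By (18), there are at most $N/(2k)$ of them.

Summing over $j$, we conclude that $\omega(x)=1$ for at least $N/2$ points. These points lie in $\Omega_k$, so $\omega1_{\Omega_k}$ has the stated properties. □

**LEMMA 6.** *There is a $C$ such that, if $N>D\exp(C\lambda^{1-\gamma})$, then one of the vectors $b_x$ is $\exp(C\lambda^{1-\gamma})$-represented by the others.*

**PROOF.** Take $\omega$ from Lemma 5, let $\Pi=\Pi_{\{1,\dots,k\}}(\omega)=\sum_T\Delta_T(\omega)$, and set $\Lambda=3\cdot2^k\Theta_k$. A word $G$ that begins with $E_B$ satisfies $G(x,x)\le1/N_B(x)$, because the product of its remaining factors is doubly stochastic. Hence, by Lemma 4,
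$$\sum_y|\Pi(x,y)|\le\Lambda,\qquad0\le\Pi(x,x)\le\frac{\Lambda}{\min_lN_l(x)}.\tag{21}$$

At most $N/8$ points have $N_l^0(x)<N/(8kD)$ for some $l$. By (7), at most $N/4$ points have $\sum_l\log[N_l^0(x)/N_l(x)]>2^{k+2}\lambda/Q$. Thus there is a point $x$ such that $\omega(x)=1$ and
$$\min_lN_l(x)\ge\frac{N}{8kD}\exp(-2^{k+2}\lambda/Q).$$
If $C$ is large enough, (17) and (21) show that $\Pi(x,x)\le1/2$.

Each coordinate of $y\mapsto\omega(y)b_y$ lies in the range of $\Pi$, so $b_x=\sum_y\Pi(x,y)\omega(y)b_y$. Moving the term $y=x$ to the left side, we see that $b_x$ is $2\Lambda$-represented by the other vectors. The result now follows from (17). □

**PROOF OF THEOREM 1.** Fix a set of $\min(k,D)$ coordinates. Among the given vectors supported there, choose a basis of their span having maximal volume. By Cramer's rule, it represents each of these vectors with coefficients in $[-1,1]$. Doing this for every such set of coordinates, we obtain a set $\mathcal B$ of at most $kD^k$ vectors by which all the given vectors are $k$-represented.

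By Lemma 6, there is a number $\Gamma_0$ with $3\le\Gamma_0\le\exp\{C(\log2D)^{1-\gamma}\}$ such that every subset of $\mathcal B$ with more than $D\Gamma_0$ members contains one that is $\Gamma_0$-represented by the others. Hence, in any subset of $\mathcal B$, at most $D\Gamma_0$ members fail to be $\Gamma_0$-represented by the others. (Apply the preceding statement to the set of failures.)

Set $u=\lceil2D\Gamma_0\rceil$, and let $\mathcal B'\subset\mathcal B$ have more than $u$ members. Draw $u+1$ of them at random without replacement. By symmetry, the last fails to be $\Gamma_0$-represented by the first $u$ with probability at most $1/2$. Thus some $u$ members of $\mathcal B'$ $\Gamma_0$-represent at least half of $\mathcal B'$.

Starting from $\mathcal B$, apply this repeatedly to the members not yet represented, and take all of them when at most $u$ remain. We obtain at most $u[1+\log_2(kD^k)]$ vectors by which all the given vectors are $k\Gamma_0$-represented. Enlarging $C$ completes the proof. □

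From now on, constants depend only on $M$ and $p$. Set $K=\lceil n^{1/(2p+d)}\rceil$ and $M_0=\#(\mathcal S)$, so that $|\mu|\le M_0$ for $\mu\in\mathcal F$.

**LEMMA 7.** *There is a measurable map $b$ from $[0,1]^M$ to the $k$-sparse vectors in $\mathbb R^D$, where $D\le kK^d$, that takes $N_b\le(2n)^C$ values and is such that (3) implies*
$$\Big|\mu(\mathbf x)-\sum_iw_i\mu(\mathbf X_i)\Big|\le C_0K^{-p}(1+\|w\|_1),\qquad\mu\in\mathcal F.\tag{22}$$

**PROOF.** For $s\in\mathcal S$, partition $[0,1]^s$ into $K^{\#(s)}$ congruent cubes. List the products of the indicator of each cube with the monomials of degree at most $m$ in each variable of $\mathbf x_s$. Let $b(\mathbf x)$ consist of the values of all these functions at the point obtained by rounding the coordinates of $\mathbf x$ down to multiples of $K^{-(m+1)}$.

Rounding changes $\mu$ by at most $CK^{-(m+1)\min(p,1)}\le CK^{-p}$. By Taylor's theorem there is thus a vector $\theta$ with $|\mu(\mathbf x)-\theta\cdot b(\mathbf x)|\le C_0K^{-p}$ for all $\mathbf x$. This gives (22). □

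**PROOF OF THEOREM 2.** Set $z=\sqrt{2\log(2nN_b)}$. Given $\mathbf x$, choose $w$ to minimize
$$C_0K^{-p}(1+\|w\|_1)+z\|w\|_2$$
subject to (3), the choice depending only on $b(\mathbf x)$ and the $b(\mathbf X_i)$. If (3) has a solution and the minimum is at most $M_0$, let $\rho_n(\mathbf x)$ be the minimum and set $\hat\mu(\mathbf x)=\sum_iw_iY_i$. Otherwise set $\rho_n(\mathbf x)=M_0$ and $\hat\mu(\mathbf x)=0$.

Given the design, $\sum_iw_i\xi_i$ has mean zero and variance at most $\|w\|_2^2$. Its absolute value exceeds $z\|w\|_2$ with probability at most $1/(nN_b)$. Hence (4) and (5) follow from (22).

Let $\Gamma=\Gamma(D)$. Let $\pi_u(\mathbf x)$ be the probability that $b(\mathbf x)$ is not $\Gamma$-represented by $b(\mathbf X_1),\dots,b(\mathbf X_u)$. By Theorem 1, in any list of $u+1$ values of $b$, at most $D\Gamma$ entries fail to be $\Gamma$-represented by the other entries. By exchangeability,
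$$\int\pi_u\,dP_{\mathbf X}\le D\Gamma/(u+1).$$
Let $\tau(\mathbf x)=\inf\{u\ge1:\pi_u(\mathbf x)\le1/2\}$. Then $P_{\mathbf X}(\tau>u)\le2D\Gamma/(u+1)$ for $u\ge0$, so
$$\int\min(\tau,n)\,dP_{\mathbf X}\le2D\Gamma(1+\log n).\tag{23}$$

Fix $\mathbf x$ with $\tau(\mathbf x)\le n$, and form $v=\lfloor n/\tau(\mathbf x)\rfloor$ disjoint batches of $\tau(\mathbf x)$ observations. The number $G$ of batches that $\Gamma$-represent $b(\mathbf x)$ is binomial with success probability at least $1/2$. Therefore
$$E[1/(G+1)]\le2/(v+1)\le2\tau(\mathbf x)/n.$$
If $G\ge1$, the average of the $G$ representations satisfies (3), with $\|w\|_1\le\Gamma$ and $\|w\|_2^2\le\Gamma^2/G$. Since $\rho_n\le M_0$ in all cases, we get, for every $\mathbf x$,
$$E\rho_n^2(\mathbf x)\le C\Gamma^2\big[K^{-2p}+z^2\min(\tau(\mathbf x),n)/n\big].$$
Integrating and using (23), we obtain (6). □

**PROOF OF COROLLARY 1.** By (6), the series $\sum_{j\ge1}j^{-2}\varepsilon_{2^j}^{-2}E\rho_{2^j}^2(\mathbf x)$ has a finite integral, so it converges for almost every $\mathbf x$. For $2^j\le n<2^{j+1}$, use the first $2^j$ observations and apply (5). □

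**PROOF OF THEOREM 3.** By Theorem 1, there are $\mathbf x_1,\dots,\mathbf x_N\in\mathcal X$ with $N\le D\Gamma$ such that
$$b(\mathbf x)=\sum_jw_j(\mathbf x)b(\mathbf x_j),\qquad\|w(\mathbf x)\|_1\le\Gamma,\qquad\mathbf x\in\mathcal X,$$
where $w(\mathbf x)$ depends only on $b(\mathbf x)$. We can assume that $D\Gamma\le n$, since otherwise $n$ is bounded and $\hat\mu=0$ suffices.

Take at least $\lfloor n/N\rfloor$ observations at each $\mathbf x_j$, let $\bar Y_j$ be their mean, and set $\hat\mu(\mathbf x)=\sum_jw_j(\mathbf x)\bar Y_j$. By (22) and Condition 2, with probability at least $1-\alpha$,
$$\sup_{\mathcal X}|\hat\mu-\mu|\le C_0K^{-p}(1+\Gamma)+2\Gamma\sqrt{N\log(2N/\alpha)/n}\le\varepsilon_n\sqrt{\log(e/\alpha)}.\qquad\square$$

**PROOF OF THEOREM 4.** Set $\mathcal X_0=\mathcal X$ and $r_j=\varepsilon_{2^j}\sqrt{\log(en)}$, with the constant of Theorem 3. In phase $j=0,1,\dots$, apply that theorem to $\mathcal X_j$ with $2^j$ new observations. The resulting estimate $\hat\mu_j$ takes finitely many values. Set
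$$\mathcal X_{j+1}=\{\mathbf x\in\mathcal X_j:\hat\mu_j(\mathbf x)\ge\max_{\mathcal X_j}\hat\mu_j-2r_j\}.$$
Stop after $n$ observations in all.

Except on an event of probability at most $n^{-1}\log_2(2n)$, we have $\sup_{\mathcal X_j}|\hat\mu_j-\mu|\le r_j$ in every completed phase. In that case no maximizer of $\mu$ is discarded, and $\mu\ge\max_{\mathcal X}\mu-4r_j$ on $\mathcal X_{j+1}$. The regret is therefore at most
$$2M_0[1+\log_2(2n)]+\sum_{2^j\le n}2^{j+3}r_j\le Cn\varepsilon_n\sqrt{\log(en)}.$$
The extra factors are absorbed by enlarging the constant in $\varepsilon_n$. □

**PROOF OF THEOREM 5.** Set
$$t=\lfloor c_1\sqrt{\log n}\rfloor,\qquad q=\lfloor2^{t/p}\rfloor,\qquad J=\lceil(n/q)^{1/(2p+1)}\rceil,\qquad N=qJ.$$
If $c_1>0$ is small enough, then $J\ge2(6q)^{2t}$ for all large $n$.

We first construct a system of triples with no short cycles, by the standard deletion method. Regard a member of $\{1,\dots,J\}^3$ as a triple of vertices, one from each of three disjoint copies of $\{1,\dots,J\}$. A cycle of length $i\ge2$ is a cyclic alternating sequence of $i$ distinct vertices and $i$ distinct triples, each triple containing its two neighboring vertices.

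Retain the triples independently with probability $2q/J^2$. The expected number retained is $2qJ$, and the expected number of cycles of length $i$ is at most
$$(3J)^iJ^i(2q/J^2)^i=(6q)^i.$$
The sum of these bounds over $2\le i\le2t$ is at most $J$. Deleting one triple from each such cycle, we see that there is a set $\Omega$ of $N$ triples with no cycle of length at most $2t$.

Fix $\theta\in\Omega$. Call two vertices adjacent if they lie in a common triple of $\Omega$. Give a vertex at distance $i$ from the vertices of $\theta$ the value $(-1/2)^i/3$ if $i\le t$ and the value 0 otherwise. The values on $\theta$ add up to 1.

Consider another triple, and let $i$ be the least distance of its vertices. If $i<t$, only one of its vertices has distance $i$, since otherwise there would be a cycle of length at most $2i+2$. The other two have distance $i+1$, so the three values add up to 0. If $i\ge t$, their sum is at most $2^{-t}$ in absolute value.

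Number the triples $(a_1,a_2,a_3)\in\Omega$ by $r=1,\dots,N$ in nondecreasing order of $a_1$, and identify each with the point
$$\Big(\frac{a_1}{2J}+\frac r{2N},\ \frac{a_2}J,\ \frac{a_3}J\Big).$$
Let $\mathcal X$ be the set of these points. On each axis, the points belonging to different vertices occupy intervals that are at least $1/(2J)$ apart. Distinct points have first coordinates at least $1/(2N)$ apart.

Set $\varepsilon=c_2J^{-p}$. Using smooth steps of width $1/(2J)$, construct three functions of one variable that equal $\varepsilon$ times the vertex values on these intervals. Their derivatives of order at most $m$ and their Hölder constants are bounded by $C\varepsilon J^p$.

To the first function add disjoint smooth bumps of width $1/(2N)$ and height at most $\varepsilon2^{-t}$, so as to cancel the remaining sums at all points other than $\theta$. This increases the bound by at most $C\varepsilon2^{-t}N^p\le C\varepsilon J^p$. Hence, if $c_2\le1/2$ is small enough, there is a function $\mu_\theta\in\mathcal F$ that equals $\varepsilon$ at $\theta$ and vanishes on the rest of $\mathcal X$. Observe that $n\varepsilon^2/N\le c_2^2\le1/4$. Also, $\varepsilon/2\ge\delta_n$ for a suitable $c>0$ and all large $n$.

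Let $n_\theta$ be the number of observations taken at $\theta$. Let $P_0$ and $P_\theta$ be the distributions of the data when $\mu=0$ and $\mu=\mu_\theta$, respectively. The relative entropy of $P_0$ with respect to $P_\theta$ is $\varepsilon^2E_0n_\theta/2$. The inequality $E_0n_\theta\le n/N$ holds for every $\theta$ under uniform sampling, and for some $\theta$ under any sequential rule. For such a $\theta$, Pinsker's inequality shows that the total variation distance between $P_0$ and $P_\theta$ is at most $1/4$. Hence
$$P_0\big(|\hat\mu(\theta)|\ge\varepsilon/2\big)+P_\theta\big(|\hat\mu(\theta)-\varepsilon|\ge\varepsilon/2\big)\ge3/4,$$
which gives (a) and (b). Moreover, $E_\theta n_\theta\le n/N+n/4\le n/2$, so the regret at $\mu_\theta$ is at least $n\varepsilon/2$. This gives (c). □
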